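# Exactly Strategyproof Formation of Large Teams with Near-Optimal Envy-Free Welfare

Claude

*Autonomous unpublished manuscript*

## Abstract

We study team formation without money, where players have private additive values for their teammates. Suppose that the number of teams is fixed, values lie in a fixed interval $[1,R]$, and team sizes may deviate from their average $k$ by an arbitrarily small fixed fraction. For every $\varepsilon>0$ and all large $k$, we construct a mechanism that is *exactly* strategyproof in expectation. At every preference profile, it bounds each player's envy by $\varepsilon k$ with probability at least $1-\varepsilon$. Its expected welfare per player is at most $\varepsilon k$ below that of the best nearly envy-free partition. The assumptions on sizes and values cannot be dropped. If teams must have equal sizes (and $R>1$), or if values may be zero and sizes vary by at most 1%, every strategyproof mechanism falls $\Omega(k)$ short of an envy-free partition at some profile.

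## Introduction

A mechanism that divides people into teams should elicit their preferences honestly, produce high welfare, and leave few of them wishing they were on another team. Wright and Vorobeychik (2015) posed this design problem and adapted the approximate competitive equilibrium of Budish (2011) to it. Their mechanism, A-CEEI-TF, is strategyproof in a limit where each player has a continuum of replicas. Its fairness guarantee assumes exact market clearing, which can fail, and it has no welfare guarantee. The difficulty is that players are both consumers and goods: giving a player the team she wants changes what that team is worth to everyone else.

Later work addresses parts of the problem. Li et al. (2023) and Shah and Viswanathan (2026) find nearly envy-free balanced partitions of a publicly known friendship graph. Flammini, Monaco, and Zhang (2017) study strategyproof welfare approximation without size constraints. Low, Hajaj, and Vorobeychik (2022) obtain Pareto efficiency and give up incentive compatibility. For roommates, Root and Ahn (2020) show that group strategyproofness and Pareto efficiency force sequential dictatorship.

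The closest positive results concern large games. Building on Kearns et al. (2014), Cummings et al. (2015) select a near-optimal equilibrium of an aggregative game with an approximately truthful mediator. For $n$ players and a $d$-dimensional aggregate, their error is about $\sqrt d/n^{1/3}$. This is vacuous for team formation, where $d$ can be of order $n$. Nissim, Smorodinsky, and Tennenholtz (2012) turn approximate truthfulness into exact truthfulness by punishing lies. That method needs a gap between distinct types, which real-valued reports do not have.

We prove three results.

1. For a fixed number of large teams, values in $[1,R]$, and any fixed relative slack in team sizes, there is a mechanism that is exactly strategyproof in expectation, nearly envy-free for almost all players, and nearly welfare-optimal among nearly envy-free partitions (Theorem 1). It needs no prior, replication, or finite type set.
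2. This welfare guarantee is impossible with equal team sizes and $R>1$. It is also impossible with small slack if values may be zero (Proposition 1).
3. With three teams and small slack, low envy can be incompatible with approximate Pareto efficiency, even when preferences are public (Proposition 2). This explains our welfare benchmark.

When every teammate has positive value, a better chance of joining a slightly larger team can replace money. Such payments interact, because two players who are both paid also meet more often. The central task is to account for these interactions exactly.

We borrow several ideas: equal incomes in an artificial currency (Hylland and Zeckhauser 1979), prices learned from a sample (Goldberg, Hartline, and Wright 2001), Groves (1973) transfers, payment in kind (Cole, Gkatzelis, and Goel 2013), decomposition of a truthful fractional outcome into a lottery (Lavi and Swamy 2011), and the energy argument of regularity lemmas (Frieze and Kannan 1999).

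## Mechanism Design Problem

A set $N$ of $n=Tk$ players must form $T\ge2$ teams. Player $i$ values $j\ne i$ at $u_i(j)$. We put $u_i(i)=0$ and $u_i(S)=\sum_{j\in S}u_i(j)$. Unless stated otherwise, values and reports are arbitrary reals in $[1,R]$. For $R>1$, this domain represents every additive preference over teams of a given size.

A partition $\mathcal Q$ into $T$ teams is *feasible* if all team sizes lie in $[(1-\sigma)k,(1+\sigma)k]$. We call $\sigma$ the *slack* and write $\mathcal Q(i)$ for the team of $i$. A mechanism maps reports to lotteries over feasible partitions.

**Incentive Compatibility.** A mechanism is *strategyproof* if truthful reporting maximizes each player's expected utility, whatever the others report. Let $P_{ij}$ be the probability that $i$ and $j$ are teammates. The expected utility of $i$ is $\sum_j u_i(j)P_{ij}$, so strategyproofness depends only on the *meeting matrix* $P$. We ignore the diagonals of such matrices throughout.

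**Social Welfare.** Welfare is measured per player: $SW(\mathcal Q)=\frac1n\sum_i u_i(\mathcal Q(i))$.

**Fairness.** The *envy* of $i$ is
$$e_i(\mathcal Q)=\max_{j\in N}u_i(\mathcal Q(j)\setminus\{j\})-u_i(\mathcal Q(i)).$$
Envy at most $r$ disappears after removing $\lceil r\rceil$ teammates from the envied team. Conversely, envy bounded by a single teammate is at most $R$.

Let $\mathrm{OPT}_\delta$ be the highest welfare of a feasible partition whose average envy is at most $\delta k$. For fixed $\delta,\sigma>0$ and large $k$, random assignment shows that such partitions exist. They include every feasible partition with envy bounded by a single teammate. Random assignment itself can fall $\Omega(k)$ below $\mathrm{OPT}_\delta$, for example when the players form $T$ cliques of friends.

We first show where this benchmark is out of reach.

**Proposition 1.** *Fix $T\ge2$. Suppose that either (i) $\sigma=0$ and values range over $[1,R]$ with $R>1$, or (ii) $\sigma\le1/100$ and values range over $[0,1]$. Let $L$ be the length of the value interval. For large $k$, every strategyproof mechanism has a profile at which its expected welfare is at least $Lk/(10^4T)$ below that of a feasible envy-free partition.*

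**Proof.** With equal sizes, the change of variables $u\mapsto(u-1)/L$ preserves incentives and envy-freeness. It therefore suffices to treat (ii).

Take disjoint sets $K_1,K_2$ of $h=\lceil0.91k\rceil$ players each, and $g=\lfloor k/25\rfloor$ disjoint couples outside them. Players not in a couple value everyone at zero. Each member of a couple $(i,j)$ has one of three types: a fan of $K_1$, a fan of $K_2$, or loyal. Values not listed below are zero.

| Type | Partner | Each player in $K_1$ | Each player in $K_2$ |
|---|---|---|---|
| Fan of $K_1$ | 0 | 1 | 0 |
| Fan of $K_2$ | 0 | 0 | 1 |
| Loyal $i$ | 1 | $1/(2h)$ | 0 |
| Loyal $j$ | 1 | 0 | $1/(2h)$ |

Put $K_t$ and its fans on team $t$. Put each loyal player with her partner, on team 1 if both are loyal. Fill all teams to size $k$. This partition is envy-free.

In any partition, define a fan's *deficit* as the fraction of her favorite set missing from her team. A couple's deficit is the sum over its fans. A loyal player gains at most $1/2$ over the envy-free partition, so the loss in total utility is at least $h$ times the total deficit, minus $g$.

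Draw all types independently and uniformly, and fix a couple $(i,j)$. We claim that its expected deficit exceeds $\zeta=1/30$ conditional on one of its nine type pairs. Suppose not. Let $a$ be the fraction of $K_1$ on $i$'s team and $b$ the fraction of $K_2$ on $j$'s team. Let $I$ indicate that the two are together. After doubling, their loyal utilities are $2I+a$ and $2I+b$. The size bound gives $a+b\le10/9$ when $I=1$.

Two separated fans of $K_2$ have deficit at least 1, so such a couple is together with probability at least $1-\zeta$. By strategyproofness, a loyal $i$ facing a fan $j$ of $K_2$ therefore gets at least $2-2\zeta$. At this type pair $\mathbb Eb\ge1-\zeta$. With $q=\mathbb EI$, we obtain
$$2-2\zeta\le q(2+1/9)+\zeta+(1-q),$$
so $q\ge0.81$. When both are loyal, $j$ can thus secure $1.62+1-\zeta>2.58$ by posing as a fan of $K_2$. By symmetry, $i$ also gets more than $2.58$. But their utilities sum to at most $4+10/9<5.12$. This contradiction proves the claim.

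Each couple therefore has expected deficit at least $1/270$. At some profile, the welfare loss is at least $g(h/270-1)/n$, which exceeds $k/(10^4T)$ for large $k$. ∎

With two teams, the benchmark includes every feasible partition that gives each player at least half her total value. With three teams, fairness can be costly for everyone. (Proofs not given in the main text are in the Appendix.)

**Proposition 2.** *Let $T=R=3$. There is a constant $c>0$ such that, for $\sigma\le c$ and large $k$, some profile has a feasible partition that gives every player at least $ck$ more than any feasible partition with average envy at most $ck$.*

## Team Formation Mechanism

**Theorem 1.** *For every $T\ge2$, $R\ge1$, and $\sigma,\varepsilon\in(0,1)$, there are $\delta>0$ and $k_0$ such that, for all $k\ge k_0$, some strategyproof mechanism for values in $[1,R]$ has the following properties at every profile.*

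1. *Each player has envy at most $\varepsilon k$ with probability at least $1-\varepsilon$.*
2. *Expected welfare is at least $\mathrm{OPT}_\delta-\varepsilon k$.*
3. *With probability at least $1-\varepsilon$, realized welfare is at least $\mathrm{OPT}_\delta-\varepsilon k$ and all but $\varepsilon n$ players have envy at most $\varepsilon k$.*

A sample of players first selects a good market equilibrium. Most of the other players then take part in a Groves mechanism centered on that equilibrium. The resulting transfers are small and structured enough to be paid through team sizes.

Throughout, set
$$\alpha=\frac{\varepsilon}{20RT},\qquad \kappa=\frac{\alpha\sigma^2}{20RT^2},\qquad \gamma=n^{-2/5},\qquad w=n^{-3/5}.$$
Proposition 3 supplies $\delta$. Implicit constants depend only on $T,R,\sigma,\varepsilon$, and all estimates are uniform over profiles. A quantity is *negligible* if it is $O(n^{-r})$ for every fixed $r$. We write $|\cdot|$ for the Euclidean norm, $\Delta$ for the probability simplex in $\mathbb R^T$, and $\Pi$ for nearest-point projection onto $\Delta$.

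### Competitive Equilibrium with Savings

Consider normalized values $v_{ij}\in[1/R,R]$ for $i\ne j$, with $v_{ii}=0$. For a set $S$ of players and vectors $X_j$, put
$$H_i^S(X)=\operatorname*{avg}_{j\in S}v_{ij}X_j .$$

A *price system* on a set $C$ with $|C|\ge2$ consists of a number $\tau\in[\delta,1/2]$ and vectors $b$ and $(a_c)_{c\in C}$ in $\mathbb R^T$, with $|b|^2+\operatorname{avg}_C|a_c|^2\le(8R)^{-2}$. Each player $i$, inside or outside $C$, faces team prices
$$p_i=b+\operatorname*{avg}_{c\in C}v_{ci}a_c,\qquad |p_i|\le1/4 .$$
Every player has income 1. If she buys the lottery $y\in\Delta$, her *savings* and *position* are
$$s_i(y)=1-\langle p_i,y\rangle-\tfrac\tau2|y|^2\in[\tfrac12,\tfrac54],\qquad Y_i(y)=\big(y,\sqrt\kappa\,s_i(y)\big).$$
Savings will eventually buy a higher chance of joining a large team.

For $G=(G',G_0)\in\mathbb R^T\times\mathbb R_{>0}$, her *demand* at $G$ is the maximizer of $\langle G,Y_i(y)\rangle$, namely
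$$y=\Pi\Big(\frac1\tau\Big(\frac{G'}{\sqrt\kappa\,G_0}-p_i\Big)\Big).\tag{1}$$

**Definition 1.** An *equilibrium on $C$* is a price system together with $z\in\Delta^C$ such that each $z_i$ is $i$'s demand at $H_i^C(Z)$, where $Z_c=Y_c(z_c)$.

Every fractional assignment with little envy has an equilibrium nearby. Distance is measured by the seminorm
$$[\![d]\!]^2=\operatorname*{avg}_{i\in C}|H_i^C(d)|^2+\big|\operatorname*{avg}_{i\in C}d_i\big|^2 .$$

**Proposition 3.** *There is $\delta>0$, depending only on $R$ and $\kappa$, with the following property. If $x\in\Delta^C$ satisfies*
$$\operatorname*{avg}_{i\in C}\big(\max_tH_i^C(x)_t-\langle x_i,H_i^C(x)\rangle\big)\le\delta,$$
*then some equilibrium $z$ on $C$ has $[\![z-x]\!]\le\kappa$.*

### Exact Incentives

Put $\lambda=\kappa\delta/(32R)$. The following procedure computes a symmetric matrix $M$ from the reports. We will show afterwards how to realize it by a lottery.

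**Algorithm 1: Target Matrix.**

1. Draw disjoint sets $B,C,D$ of $\lfloor\alpha n\rfloor$ players each, uniformly at random. Let $A$ contain the other $m$ players. For $i,j\notin B$, put $\mu_i=\operatorname{avg}_{l\in B}u_i(l)$ and $v_{ij}=u_i(j)/\mu_i$.

2. Using only the reports of $C$, choose an equilibrium on $C$ that maximizes
$$\mathrm{Val}(z)=\operatorname*{avg}_{i\in C}\mu_i\max_tH_i^C(z)_t$$
subject to $|\operatorname{avg}_Cz_{it}-1/T|\le\sigma/T+2\kappa$ for all $t$. For each $i\notin B$, put $G_i^*=H_i^C(Z)$ and let $Y_i^*$ be the position she demands at $G_i^*$. Thus $Y^*=Z$ on $C$.

3. For $i,j\in A$, put
$$f_i=\frac{m-1}m\operatorname*{avg}_{l\in D}v_{li}Y_l^*,\qquad K_{ij}=\operatorname*{avg}_{c\in C}v_{ci}v_{cj}.$$
For $Y\in(\mathbb R^{T+1})^A$, define
$$U_i(Y)=\operatorname*{avg}_{j\in A}v_{ij}(1+wK_{ij})\langle Y_i,Y_j\rangle,$$
$$F(Y)=\sum_{i\in A}\big(U_i(Y)-\langle f_i,Y_i\rangle\big)-\frac m\lambda\operatorname*{avg}_{c\in C}|H_c^A(Y)-G_c^*|^2 .$$

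4. Choose positions $\hat Y_i=Y_i(\hat y_i)$, $i\in A$, that maximize $F$. Let $F_{-i}$ be the maximum of $F$ over the other players' positions when $Y_i$ is replaced by $0$. Put
$$\pi_i=F(\hat Y)-U_i(\hat Y)-F_{-i}.$$

5. Set
$$M_{ij}=M_{ji}=\begin{cases}(1+wK_{ij})\langle\hat Y_i,\hat Y_j\rangle&i,j\in A,\\ 1/T+\frac m{|B|}\pi_i&i\in A,\ j\in B,\\ 1/T+2\kappa&i,j\in B,\\ 1/T&i\in C\cup D.\end{cases}$$

The feasible set in step 2 is compact. It is nonempty because zero prices and uniform lotteries form an equilibrium. In step 3, the term $f_i$ offsets the effect of player $i$ on the others, and the quadratic penalty keeps the optimum near the chosen equilibrium. The small term $wK_{ij}$ anticipates the extra meetings caused by paying the transfers $\pi_i$.

Define
$$P=(1-2\alpha)\,\mathbb EM+2\alpha/T,\tag{2}$$
where the expectation is over the draw in step 1 and the constant is added to each entry.

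**Proposition 4.** *Any mechanism whose meeting matrix is $P$ at every profile is strategyproof.*

**Proof.** Fix the draw. The row of a player in $C\cup D$ is constant. The reports of $B$ are never used. For $i\in A$, the quantity $\sum_ju_i(j)M_{ij}$, evaluated at her true values, equals a constant plus
$$m\mu_i\big(U_i(\hat Y)+\pi_i\big)=m\mu_i\big(F(\hat Y)-F_{-i}\big).$$
Here $\mu_i$, $U_i$, and $F$ use her true values, while $\hat Y$ and $\pi_i$ use her report. The equality holds because $F-U_i$ does not involve her values. Neither $F_{-i}$ nor the sets of available positions depend on her report. Truthful reporting maximizes $F(\hat Y)$, and is therefore optimal for every draw. ∎

### Paying with Team Sizes

For $i\in A$, let
$$\nu_i=\operatorname*{avg}_{j\in A}v_{ji}Y_j^*-f_i$$
be the sampling error in $f_i$. The index $t$ always ranges over the $T$ teams.

**Proposition 5.** *Except with negligible probability, the draw has the following properties.*

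*(a) For every $i\in A$, the position $\hat Y_i$ is demanded at a vector $G_i^*+O(\gamma)$, and $H_i^A(\hat Y)=G_i^*+O(\gamma)$. Also, $\operatorname{avg}_A\hat y_i=\operatorname{avg}_Cz_i+O(\gamma)$.*

*(b) If $\hat y_{it}>0$, then $G^*_{it}\ge\max_{t'}G^*_{it'}-2R\kappa-o(1)$. Moreover,*
$$\operatorname*{avg}_{i\in A}\mu_i\max_tG_{it}^*\ge\mathrm{OPT}_\delta/n-R\kappa-o(1).$$

*(c) There are vectors $g_c\in\mathbb R^{T+1}$ of norm $O(\gamma)$ and numbers $r_i$ with $\sum_{i\in A}r_i^2=o(1)$ such that*
$$\pi_i=\langle\nu_i,Y_i^*\rangle+\operatorname*{avg}_{c\in C}v_{ci}\langle g_c,\hat Y_i\rangle+r_i .$$

Call such draws *good*. To compensate for the other draws, and for rounding failures, we use the following fact.

**Observation 1.** *For large $n$, every symmetric matrix with entries within $n^{-3}$ of $1/T$ is the meeting matrix of a lottery over feasible partitions.*

**Proof of Theorem 1.** We realize (2) as a mixture of three lotteries.

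*Removing the sampling error.* Condition on $B$, $C$, and the event $i\in A$. Then $Y^*$ is fixed, and both $A\setminus\{i\}$ and $D$ are uniform subsets of the remaining players. Since $v_{ii}=0$, the conditional mean of $\nu_i$ is exactly zero. Let $M^\circ$ be $M$ with $\pi_i$ replaced by $\pi_i-\langle\nu_i,Y_i^*\rangle$. It follows that $\mathbb EM^\circ=\mathbb EM$. All entries of $M^\circ$ are $O(n)$ on every draw, so $\mathbb E[M^\circ\mid\text{good}]$ differs negligibly from $\mathbb EM$.

*Decomposing the target.* Let $\hat y_i$ be uniform for $i\notin A$. Let $\mathcal C$ be the convex hull of the matrices $\xi\xi^\top$ with $\xi\in[-1,1]^N$. We claim that on each good draw,
$$\big(M^\circ_{ij}-\langle\hat y_i,\hat y_j\rangle\big)_{i\ne j}\in6\kappa\,\mathcal C.\tag{3}$$
The matrix in (3) is the sum of four pieces. All vectors used below vanish on $C\cup D$.

- The first piece has entries $\kappa s_i(\hat y_i)s_j(\hat y_j)$ on $A\times A$. It lies in $2\kappa\mathcal C$.

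- For $c\in C$ and each of the $T+1$ coordinates $h$, define
$$\xi_i^{c,h}=\sqrt w\,v_{ci}\hat Y_{ih}\quad(i\in A),\qquad \xi_l^{c,h}=\frac{m\,g_{ch}}{|B|\sqrt w}\quad(l\in B).$$
These entries are $o(1)$, so the second piece, $\sum_h\operatorname{avg}_c\xi^{c,h}(\xi^{c,h})^\top$, lies in $\kappa\mathcal C$. On $A\times A$ it equals $wK_{ij}\langle\hat Y_i,\hat Y_j\rangle$. On $A\times B$ it equals $m/|B|$ times the middle term of Proposition 5(c). On $B\times B$ it is a nonnegative constant of size $o(1)$.

- Let $\chi\in\{\pm1\}^A$ be uniform. The vectors $\mathbb E[\chi\,\phi(\chi)]$ with $|\phi|\le1$ form a compact convex set. Its support function is $\mathbb E|\langle x,\chi\rangle|$, which is at least $|x|/2$ by Khintchine's inequality. The set therefore contains the ball of radius $1/2$. Choose $\phi$ with $\kappa\,\mathbb E[\chi_i\phi(\chi)]=mr_i/|B|$ for all $i\in A$. Put $\xi=\chi$ on $A$ and $\xi_l=\phi(\chi)$ on $B$. The third piece is $\kappa\,\mathbb E\,\xi\xi^\top$. It vanishes on $A\times A$, equals $mr_i/|B|$ on $A\times B$, and is a constant in $[0,\kappa]$ on $B\times B$.

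- The fourth piece is the multiple of $\mathbf 1_B\mathbf 1_B^\top$ that brings the total on $B\times B$ to $2\kappa$. It lies in $2\kappa\mathcal C$.

This proves (3). Its average over good draws is therefore $6\kappa\,\mathbb E\,\xi\xi^\top$ for some random $\xi\in[-1,1]^N$.

*The main lottery, used with probability $1-2\alpha$.* Take a random good draw and assign the players independently according to $\hat y$. For that draw, condition on every team size $|S_t|$ and every value $u_i(S_t)$ being within $n^{3/5}$ of its mean. By Hoeffding's inequality, this changes the meeting matrix negligibly. Proposition 5(a) gives
$$\Big|\frac{|S_t|}n-\frac1T\Big|\le(1-3\alpha)\Big(\frac\sigma T+2\kappa\Big)+o(1)<\frac\sigma T,$$
so every outcome is feasible.

*The payment lottery, used with probability $\alpha$.* Define $\beta>0$ by $2\alpha\beta^2=6\kappa(1-2\alpha)$. Then $\beta\le\sigma/(2T)$. Draw $\xi$. Independently assign each player $i$ to team 1 with probability $1/T+\beta\xi_i$, to team 2 with probability $1/T-\beta\xi_i$, and to each other team with probability $1/T$. The meeting matrix is $1/T+2\beta^2\,\mathbb E\,\xi\xi^\top$. Given $\xi$, expected team sizes are within $\sigma k/2$ of $k$. We condition on feasibility, which again has negligible effect.

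*The correction lottery, used with probability $\alpha$.* If this lottery had all meeting probabilities equal to $1/T$, the mixture would differ negligibly from (2). By Observation 1, we can choose it to make the mixture equal (2) exactly. Proposition 4 now gives strategyproofness.

*Envy and welfare.* In every outcome of the main lottery, each $i\in A$ has
$$u_i(S_t)=m\mu_iG_{it}^*+u_i(N\setminus A)/T+o(n).$$
By Proposition 5(b), her team is within $3R^2\kappa n\le\varepsilon k$ of her favorite. Summing over $A$, and using $\mathrm{OPT}_\delta\le Rn$ and $5R\kappa\le\alpha$, we get
$$SW\ge(m/n)^2\,\mathrm{OPT}_\delta-5R^2\kappa n\ge\mathrm{OPT}_\delta-7\alpha Rn .$$
Expected welfare in the full mixture is thus at least $\mathrm{OPT}_\delta-9\alpha Rn$, and $\alpha Rn=\varepsilon k/20$. At most $3\alpha n$ players lie outside $A$. For any given player, the probability that the main lottery is used and she lies in $A$ is at least $1-5\alpha-o(1)$. All three properties follow. ∎

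## Conclusion

For a fixed number of large teams and values in a fixed positive interval, an arbitrarily small relative slack in team sizes lets an exactly strategyproof mechanism approach the best envy-free welfare, with little envy for almost all players. With equal sizes, every strategyproof mechanism loses welfare of order $k$.

The positive result is an existence theorem. Our threshold $k_0$ is very large, and we do not claim an efficient implementation. Strategyproofness holds in expectation, and a small random fraction of the players may have large envy. A practical mechanism, and the least slack that suffices, remain open.

## Appendix

### Proof of Proposition 2

Split the players into three classes of size $k$, indexed modulo 3, and let $\theta=1/100$. A player values members of her own class at $2+\theta$, the next class at 3, and the previous class at 1.

In a feasible partition, let $1/3+x_{at}$ be the fraction of class $a$ on team $t$. Then $\sum_tx_{at}=0$ and $|\sum_ax_{at}|\le\sigma$. To a player of class $a$, team $t$ is worth
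$$k\big(2+\theta/3+\phi_{at}+O(\sigma)\big)+O(1),\qquad \phi_{at}=\theta x_{at}+x_{a+1,t}-x_{a-1,t}.$$
Implicit constants in this proof are absolute.

Let $X=\max|x_{at}|\le1$. For some team, two of its three entries differ by at least $X-\sigma$. Hence $|\phi_{at}|\ge(1-\theta)X-\sigma$ for some $a,t$. Since $\sum_t\phi_{at}=0$ for each $a$,
$$\tfrac13\sum_a\max_t\phi_{at}\ge\tfrac16\big((1-\theta)X-\sigma\big).$$
The average of $\phi$ over the players' own teams is
$$\tfrac13\sum_{a,t}(\tfrac13+x_{at})\phi_{at}=\tfrac\theta3\sum_{a,t}x_{at}^2\le3\theta X .$$
Average envy is therefore at least $k(X/8-O(\sigma))-O(1)$. If it is at most $ck$, then $X=O(c)$, and every player gets at most $k(2+\theta/3+O(c))$. Making each class a team gives everyone $(2+\theta)(k-1)$. A sufficiently small $c$ proves the claim. ∎

### Proof of Proposition 3

All averages are over $C$. Write $H_i=H_i^C$ and $\|d\|^2=\operatorname{avg}|d_i|^2$. For $y\in\Delta^C$, put
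$$\ell_i(y)=\max_tH_i(x)_t-\langle y_i,H_i(x)\rangle\ge0,\qquad \ell(y)=\operatorname{avg}\ell_i(y).$$
Set
$$\Lambda=\frac{4R}\kappa,\qquad \theta=\frac1{128R^2\Lambda^2},\qquad L=\frac{16\Lambda^2}\theta,\qquad \delta=\kappa L^{-\lceil1/\theta\rceil}.$$

*Choosing a scale.* For $\rho\ge\delta$, the compact set
$$\mathcal G(\rho)=\{y\in\Delta^C:[\![y-x]\!]+\ell(y)\le\rho\}$$
contains $x$. The function $J(\rho)=\min_{y\in\mathcal G(\rho)}\|y\|^2$ is nonincreasing and takes values in $[0,1]$. So some $\rho\in\{\delta,L\delta,\ldots,\kappa/L\}$ satisfies $J(\rho)-J(L\rho)\le\theta$. Let $\bar x$ attain $J(\rho)$, and put
$$\tau=\frac{4\Lambda\rho}\theta=\frac{L\rho}{4\Lambda}\in[\rho,\tfrac12],\qquad \Gamma=\frac{\Lambda^2}\tau .$$

*A fixed point.* Given $z\in\Delta^C$, let $d=z-\bar x$. Define prices $p_i$ by $a_c=\Gamma H_c(d)$ and $b=\Gamma\operatorname{avg}d_i$. Then
$$\operatorname{avg}\langle p_i,d_i\rangle=\Gamma[\![d]\!]^2 .$$
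Let $\tilde s_j$ be $s_j(z_j)$ truncated to $[1/2,5/4]$, and put $\omega_i=1/(\kappa H_i(\tilde s))\in[1/\Lambda,\Lambda]$. By Brouwer's theorem, the continuous map
$$z\longmapsto\Big(\Pi\big((\omega_iH_i(z)-p_i)/\tau\big)\Big)_{i\in C}$$
has a fixed point $z$. The optimality condition for the projection, tested at $\bar x_i$ and averaged, gives
$$\tau\operatorname{avg}\langle z_i,d_i\rangle+\Gamma[\![d]\!]^2\le\operatorname{avg}\omega_i\langle d_i,H_i(z)\rangle .$$

Split $H_i(z)=H_i(x)+H_i(\bar x-x)+H_i(d)$. The three contributions to the right side are at most
$$\Lambda\ell(\bar x)-\ell(z)/\Lambda,\qquad 2\Lambda[\![\bar x-x]\!],\qquad \Lambda\|d\|\,[\![d]\!]\le\tfrac\tau2\|d\|^2+\tfrac\Gamma2[\![d]\!]^2 .$$
Rearranging gives
$$\tfrac\tau2\big(\|z\|^2-\|\bar x\|^2\big)+\tfrac\Gamma2[\![d]\!]^2+\ell(z)/\Lambda\le2\Lambda\rho=\theta\tau/2.\tag{4}$$

*Bounding the prices.* Since $\|z\|^2-\|\bar x\|^2\ge-1$, inequality (4) gives $[\![d]\!]\le\tau$ and $\ell(z)\le\Lambda\tau$. Therefore
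$$[\![z-x]\!]+\ell(z)\le\rho+\tau+\Lambda\tau\le L\rho\le\kappa .$$
Thus $z\in\mathcal G(L\rho)$, and the choice of $\rho$ yields $\|z\|^2-\|\bar x\|^2\ge-\theta$. Substituting this into (4), we obtain
$$|b|^2+\operatorname{avg}|a_c|^2=\Gamma^2[\![d]\!]^2\le2\theta\Lambda^2=(8R)^{-2}.$$
So $(a,b,\tau)$ is a price system, and the truncation of savings is inactive. By (1), $z$ is an equilibrium. ∎

### Details of Demand and Sampling

Call $G$ *regular* if $|G|\le3R$ and $\sqrt\kappa/(8R)\le G_0\le2R\sqrt\kappa$. Each $G_i^*$ has norm at most $2R$ and last coordinate in $[\sqrt\kappa/(4R),\,5R\sqrt\kappa/4]$. Hence $G_i^*+O(\gamma)$ is regular for large $n$.

**Observation 2.** *Let $y$ be the demand of $i$ at a regular $G$.*

*(a) The position $Y_i(y)$ is an $O(1)$-Lipschitz function of $(G,p_i,\tau)$.*

*(b) For all $y'\in\Delta$, the difference $d=Y_i(y')-Y_i(y)$ satisfies $\langle G,d\rangle\le-\lambda|d|^2$.*

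*(c) If $y_t>0$, then $G_t\ge\max_{t'}G_{t'}-2R\kappa$.*

**Proof.** Part (a) follows from (1). The function $\langle G,Y_i(\cdot)\rangle$ is strongly concave with modulus $\sqrt\kappa G_0\tau\ge\kappa\delta/(8R)$, and $|d|^2\le2|y'-y|^2$. This gives (b). For (c), moving probability from $t$ to $t'$ cannot help, so $G_{t'}-G_t\le\sqrt\kappa G_0(2|p_i|+\tau)\le2R\kappa$. ∎

The equilibrium is chosen after $C$ is drawn, so we need a uniform sampling bound.

**Observation 3.** *Let $|V|=\Theta(n)$, and let $S$ be a uniform subset of $V$ of prescribed size $\Theta(n)$. For $j\in V$, fix a Euclidean vector $\psi_j$ of norm $O(1)$ and a function $\phi_j:\mathbb R^d\to\mathbb R$ that is $O(1)$-Lipschitz and bounded by $O(1)$, where $d=O(1)$. Except with negligible probability,*
$$\Big|\operatorname*{avg}_{j\in S}\phi_j(W\psi_j)-\operatorname*{avg}_{j\in V}\phi_j(W\psi_j)\Big|\le\gamma$$
*simultaneously for all linear maps $W$ whose norm is at most a given constant.*

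**Proof.** Let $q$ be the prescribed size divided by $|V|$. First include each $j$ independently with probability $q$, and put
$$X=\sup_W\sum_j(\mathbf 1_{j\in S}-q)\phi_j(W\psi_j).$$
The contraction inequality of Maurer (2016) states that, for $L$-Lipschitz functions $\phi_j$ and independent uniform signs $\chi_j,\chi_{jh}$,
$$\mathbb E\sup_W\sum_j\chi_j\phi_j(W\psi_j)\le\sqrt2L\;\mathbb E\sup_W\sum_{j,h}\chi_{jh}(W\psi_j)_h .$$
The right side is at most $O(1)\sum_h\mathbb E|\sum_j\chi_{jh}\psi_j|=O(\sqrt n)$. Symmetrization therefore gives $\mathbb EX=O(\sqrt n)$. By McDiarmid's inequality, $X\le\gamma q|V|$ except with probability $\exp(-\Omega(n^{1/5}))$. Apply the same argument to $-\phi_j$. Finally, condition on the prescribed size, an event of probability at least $1/(|V|+1)$. ∎

### Proof of Proposition 5

*Representative samples.* Condition on $B$ and put $V=N\setminus B$. Except with negligible probability, the averages over $j\in A$, $j\in C$, and $j\in D$ of each of the following quantities agree up to $O(\gamma)$:

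- (S1) $Y_j^*$, $v_{ij}Y_j^*$, and $v_{ji}Y_j^*$, for every $i\in V$;
- (S2) $v_{ji}v_{jl}$, for every $i,l\in V$;
- (S3) $|\operatorname{avg}_{i\in V}v_{ji}\zeta_i|$, for every $\zeta$ with $\operatorname{avg}_V\zeta_i^2\le1$;
- (S4) $\mu_j\max_tG_{jt}^*$.

To see this, take
$$\psi_j=\big(n^{-1/2}(v_{jl})_{l\in V},\ n^{-1/2}(v_{lj})_{l\in V},\ 1\big).$$
Since $|C|=\Theta(n)$, we have $(G_j^*,p_j,\tau)=W\psi_j$ for a single linear map $W$ of norm $O(1)$, whichever equilibrium is chosen. The demanded position is a fixed Lipschitz function of these arguments. Extend it to all arguments by first projecting onto its compact convex domain. The inner average in (S3) also has the form $W\psi_j$, and the functions in (S3) and (S4) can be truncated outside their ranges. Observation 3 and a union bound over $i,l$ and coordinates now apply.

*Curvature of $F$.* The function $F$ is quadratic on $(\mathbb R^{T+1})^A$. Write
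$$F(Y+d)=F(Y)+\sum_i\langle\nabla_iF(Y),d_i\rangle+q(d).$$
Every coefficient of $q$ is $O(1/n)$, and
$$q(d)\le\sum_{i\in A}\langle d_i,H_i^A(d)\rangle+O(w)\sum_{i\in A}|d_i|^2-\frac m\lambda\operatorname*{avg}_{c\in C}|H_c^A(d)|^2 .$$
Bound each inner product by $\frac\lambda4|d_i|^2+\frac1\lambda|H_i^A(d)|^2$. Expanding the squares and using (S2) gives
$$\sum_{i\in A}|H_i^A(d)|^2-m\operatorname*{avg}_{c\in C}|H_c^A(d)|^2\le O(\gamma)\sum_{i\in A}|d_i|^2 .$$
Consequently, for large $n$ and every $d$,
$$q(d)\le\frac\lambda2\sum_i|d_i|^2.\tag{5}$$

*Part (a).* At any profile $Y$ of positions,
$$\nabla_iF(Y)=H_i^A(Y)+\operatorname*{avg}_{j\in A}v_{ji}Y_j-f_i-\frac2\lambda\operatorname*{avg}_{c\in C}v_{ci}\big(H_c^A(Y)-G_c^*\big)+O(w).\tag{6}$$
By (S1), $H_i^A(Y^*)=G_i^*+O(\gamma)$ for all $i\in V$, and $\nu_i=O(\gamma)$. Hence $\nabla_iF(Y^*)=G_i^*+O(\gamma)$.

Let $d=\hat Y-Y^*$ on $A$. Observation 2(b) and (5) give
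$$0\le F(\hat Y)-F(Y^*)\le O(\gamma)\sum_i|d_i|-\frac\lambda2\sum_i|d_i|^2 .$$
Thus $\operatorname{avg}_A|d_i|=O(\gamma)$. Since the coefficients of $q$ are $O(1/n)$, it follows that $\nabla_iF(\hat Y)=G_i^*+O(\gamma)$ for every $i\in A$.

The first-order condition for $\hat y_i$ in the maximization of $F$ is also the first-order condition for maximizing the concave function $\langle\nabla_iF(\hat Y),Y_i(\cdot)\rangle$. So $\hat y_i$ is the demand at $\nabla_iF(\hat Y)$. Observation 2(a) now gives
$$\max_{i\in A}|d_i|=O(\gamma).\tag{7}$$
The rest of (a) follows from (7) and (S1).

*Part (b).* The first assertion follows from (a) and Observation 2(c).

For the second, fix a partition $\mathcal Q=\{S_1,\ldots,S_T\}$ attaining $\mathrm{OPT}_\delta$, and let $x_j\in\Delta$ indicate the team of $j$. Unconditionally, $C$ is a uniform subset of $N$. Except with negligible probability, the averages over $j\in C$ and over $j\in N$ agree up to $O(\gamma)$ for each of
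$$x_j,\qquad u_i(j)x_j\ \ (i\in N),\qquad u_j(\mathcal Q(j))/n,\qquad e_j(\mathcal Q)/n .$$
In particular, $\mu_iH_i^C(x)_t=u_i(S_t)/n+O(\gamma)$. We also have $\mu_i\ge1$ and $\max_tu_i(S_t)-u_i(\mathcal Q(i))\le e_i(\mathcal Q)+R$. The average in the hypothesis of Proposition 3 is therefore at most
$$(\delta k+R)/n+O(\gamma)\le\delta .$$

The equilibrium supplied by Proposition 3 meets the size constraint in step 2. Its value is at least
$$\mathrm{Val}(x)-R\kappa\ge\mathrm{OPT}_\delta/n-R\kappa-o(1).$$
The chosen equilibrium does at least as well, and (S4) transfers this bound from $C$ to $A$.

*Part (c).* To estimate $F_{-i}$, expand $F$ at $\hat Y$ in a direction $d'$ with $d_i'=-\hat Y_i$, where $\hat Y_j+d_j'$ is a position of $j$ for each $j\ne i$. Apply Observation 2(b) to the linear terms with $j\ne i$, and (5) to the part of $q$ that does not involve $i$. This gives
$$F(\hat Y+d')-F(\hat Y)\le-\langle\nabla_iF(\hat Y),\hat Y_i\rangle+O(1/n)+\sum_{j\ne i}\Big(O(1/n)|d_j'|-\frac\lambda2|d_j'|^2\Big).$$
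Each summand is at most $O(n^{-2})$. Taking $d_j'=0$ for $j\ne i$ gives a matching lower bound on $F_{-i}$, up to $O(1/n)$. Therefore
$$\pi_i=\langle\nabla_iF(\hat Y),\hat Y_i\rangle-U_i(\hat Y)+O(1/n).$$
Since $U_i(\hat Y)=\langle H_i^A(\hat Y),\hat Y_i\rangle+O(w)$, equation (6) yields
$$\pi_i=\Big\langle\nu_i+\operatorname*{avg}_{j\in A}v_{ji}d_j+\operatorname*{avg}_{c\in C}v_{ci}g_c',\ \hat Y_i\Big\rangle+O(w),\tag{8}$$
where $g_c'=-\frac2\lambda(H_c^A(\hat Y)-G_c^*)=O(\gamma)$. By (7), $\langle\nu_i,\hat Y_i\rangle=\langle\nu_i,Y_i^*\rangle+O(\gamma^2)$.

It remains to replace the average over $A$ in (8) by one over $C$. Give $\mathbb R^V$ the inner product $\operatorname{avg}_V\zeta_i\zeta_i'$, and write $v_j=(v_{ji})_{i\in V}$. The compact convex set
$$\mathcal Z_S=\big\{\operatorname*{avg}_{j\in S}a_jv_j:\ a_j\in[-1,1]\big\}$$
has support function $\operatorname{avg}_{j\in S}|\operatorname{avg}_{i\in V}v_{ji}\zeta_i|$. By (S3), every point of $\mathcal Z_A$ is within $O(\gamma)$ of $\mathcal Z_C$. Apply this to each coordinate of $d$, rescaled using (7). We obtain
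$$\operatorname*{avg}_{j\in A}v_{ji}d_j=\operatorname*{avg}_{c\in C}v_{ci}g_c''+\eta_i,\qquad |g_c''|=O(\gamma),\qquad \sum_i|\eta_i|^2=O(n\gamma^4).$$
Put $g_c=g_c'+g_c''$. The remaining terms $r_i$ satisfy
$$\sum_{i\in A}r_i^2=O(n\gamma^4+nw^2)=O(n^{-1/5}).\qquad∎$$

### Proof of Observation 1

Suppose such a matrix lies outside the convex hull of the meeting matrices $X$ of feasible partitions. By separation, there are weights $W_{ij}$ with $\max_{i<j}|W_{ij}|=1$ such that
$$\sum_{i<j}W_{ij}(X_{ij}-1/T)<1/n$$
for every feasible $X$.

Choose a pair with $|W_{ij}|=1$. Assign all players except $j$ independently and uniformly. If $W_{ij}=1$, put $j$ with $i$. Otherwise, put $j$ on a uniformly chosen different team. Every other pair meets with probability $1/T$, so the displayed sum has expectation at least $1/T$. The sum is at most $n^2$ in absolute value, and the partition is infeasible with negligible probability. Some feasible partition therefore has sum at least $1/(2T)$, a contradiction for large $n$. ∎
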